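# Weak Narrow-Band Correlation Changes the Minimax Rate of Nonparametric Regression at Random Sites on a Line

Claude

*Autonomous unpublished manuscript*

**Summary.** In local linear regression at random sites, short-range correlation affects only a constant in the asymptotic variance. On a line, the mean integrated squared error therefore remains of order $n^{-4/5}$. We show that other estimators can gain a power of $n$ under the same assumptions, however small the integrated absolute correlation is.

The design is uniform on an interval and the mean has two bounded derivatives. The errors are Gaussian, without a nugget, and have known correlation $\phi(nx)\cos(\omega_nx)$, where the spectral density of $\phi$ is positive exactly on $(-\beta,\beta)$. If $\beta>\pi/2$ and $\omega_n$ is a multiple of $2\pi$ exceeding a sufficiently high power of $n$, the minimax risk is $n^{-4/(1+4s)+o(1)}$, where $s$ solves $\int_0^\infty e^{st}\operatorname{sech}t\,dt=\beta$. Every exponent strictly between $4/5$ and $4$ occurs, although the design is sparser than the Nyquist–Landau rate of the errors. For rapidly decreasing $\phi$, a polynomial gain also holds with a correlation function of fixed shape.

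**Key words:** band-limited process; kriging variance; local linear regression; minimax lower bound; random design.

## 1. Introduction

A bandwidth selector is usually judged against the best bandwidth for the same smoother. This comparison does not reveal how much information the smoother itself leaves unused. With independent errors, local linear regression attains the optimal rate for twice differentiable means, so that little is lost. With correlated errors, the question has to be examined again.

Francisco-Fernández and Opsomer (2003) correct generalized cross-validation for spatial correlation. Their model, which follows Opsomer et al. (2001) and Liu (2001), has random sites in any dimension $D\ge1$ and a correlation function $\rho_n$ that shrinks with the sample size. Correlation enters their target criterion only through $\rho_I=\lim n\int\rho_n$, and it leaves the rate of convergence unchanged. When $n\int|\rho_n|$ is small, a typical observation is almost independent of all the others. One would then expect that no estimator can do much better than with independent errors.

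In this article, we show that this expectation is false for $D=1$, the case of data along a transect. For a family of damped cosine correlation functions, we determine the exponent of the best possible rate by proving matching upper and lower bounds. The local linear estimator has the same asymptotic mean squared error throughout the family. The optimal exponent, in contrast, ranges over the whole interval between $4/5$ and the value $4$ for noiseless data.

The approach is as follows. A random design contains a few clusters of about $\log n$ sites in which a weighted average of the observations cancels the errors almost completely. We find the exponent of the probability of such a cluster. The upper bound interpolates linearly between these weighted averages and discards all other data. The lower bound shows that neither the remaining observations nor nonlinear processing can improve the exponent.

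Minimax rates under dependence were obtained by Hall and Hart (1990) for equally spaced designs, and by Yang (2001) for random designs that are independent of the errors. In the model considered here the correlation depends on the sites, and this dependence is the source of the gain. Later work on this model, such as De Brabanter et al. (2018), removes the need for a parametric correlation function but retains the local polynomial rate. Landau (1967) identified the sampling density needed for stable recovery of a band-limited function, and Bass and Gröchenig (2010) studied random sampling. Our designs lie below Landau's density. The importance of unusually dense stretches of points goes back to Beurling and Malliavin (1967), and Batenkov et al. (2020) bound the small singular values produced by deterministic clusters. We are not aware of an earlier determination of the regression exponent, or of the kriging variance exponent on which it rests.

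Section 2 describes the model and states the rates. Section 3 gives the lower tail of the kriging variance, Section 4 contains an example, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Minimax Rates under Narrow-Band Correlation

### 2.1 *Model and Assumptions*

We observe

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

under the following assumptions:

- *B*1. The $X_i$ are independent and uniform on $[0,1]$. The mean belongs to the class $\mathcal M$ of twice differentiable functions with $|m|,|m'|,|m''|\le1$.

- *B*2. Given the design, the errors are jointly Gaussian with mean zero, variance one and known correlations $\rho_n(X_i-X_j)$, where
$$\rho_n(x)=\phi(nx)\cos(\omega_nx).$$

- *B*3. The function $\phi$ is an integrable correlation function. Its continuous spectral density is positive on $(-\beta,\beta)$ and zero elsewhere.

For $D=1$, assumption A4 of Francisco-Fernández and Opsomer (2003) consists of the conditions

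$$n\int\rho_n\to\rho_I,\qquad n\int|\rho_n|\le C_\rho,\qquad n\int_{|x|\ge\delta_n}|\rho_n|\to0\quad\text{whenever }n\delta_n\to\infty .$$

If $\omega_n\ge\beta n$, these hold with $C_\rho=\int|\phi|$ and $\rho_I=0$. The bias and variance expansions in that article then coincide with those for independent errors. For a mean with nonzero curvature, their best trade-off is of order $n^{-4/5}$.

We compare this with the minimax risk

$$\mathcal R_n=\inf_{\hat m}\sup_{m\in\mathcal M}\mathrm E\int_0^1(\hat m-m)^2 .$$

The infimum is over all estimators, and the expectation includes the design. By convexity, allowing randomized estimators does not change $\mathcal R_n$.

### 2.2 *Rates of Convergence*

For $0\le s<1$, let

$$J(s)=\int_0^\infty\frac{e^{st}}{\cosh t}\,dt=2\sum_{j\ge0}\frac{(-1)^j}{2j+1-s}.$$

This function increases continuously from $\pi/2$ to infinity.

**Result 1.** *Assume B1–B3 with $\beta>\pi/2$, and define $s\in(0,1)$ by $J(s)=\beta$. If $\omega_n$ is an integer multiple of $2\pi$ and $\omega_n\ge n^{4+2/s}$, then*

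$$\mathcal R_n=n^{-4/(1+4s)+o(1)}.$$

Replacing $\phi(x)$ by $\phi(cx)$ multiplies $\beta$ by $c$ and divides $C_\rho$ by $c$. Hence, large $\beta$ corresponds to weak correlation. As $\beta\to\infty$,

$$\frac4{1+4s}=\frac45+\frac{32}{25\beta}+O(\beta^{-2}),$$

so that the gain in the exponent is asymptotically proportional to $C_\rho$.

The rapid oscillation in Result 1 is permitted by A4, and it makes the exact calculation possible. A polynomial gain does not depend on it.

**Result 2.** *Assume B1–B3, and suppose that $\phi(x)=O(|x|^{-p})$ for every $p$. There are $\omega_0$ and $\epsilon>0$, depending only on $\beta$, such that $\mathcal R_n=O(n^{-4/5-\epsilon})$ whenever $\omega_n\ge\omega_0n$.*

**Corollary.** *For every $c>0$, there are $\epsilon>0$ and a fixed smooth correlation function $\rho$ with $\int|\rho|\le c$ and $\int\rho=0$ such that, under B1 and Gaussian errors with correlation $\rho(nx)$, we have $\mathcal R_n=O(n^{-4/5-\epsilon})$.*

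To obtain the Corollary, choose $\phi$ with an infinitely differentiable spectral density and dilate it until $\int|\phi|\le c$. Then take $\rho(x)=\phi(x)\cos\omega x$ with $\omega=\max(\omega_0,\beta)$.

## 3. The Lower Tail of the Kriging Variance

Let $Z$ be a pair of independent centered Gaussian processes with unit variance and correlation $\phi$. The errors can be represented as $\varepsilon_i=u_i^TZ(nX_i)$, where

$$u_i=(\cos\omega_nX_i,\ \sin\omega_nX_i)^T .$$

Under the conditions of Result 1, $[0,1]$ consists of a whole number of periods of the cosine. Draw $x_i/n$ afresh, uniformly from the period containing $X_i$. The sites $x_i$ are then uniform on $[0,n]$, the directions $u_i$ are uniform on the circle, and all of them are independent. Define

$$R_{ij}=\phi(x_i-x_j)\,u_i^Tu_j,\qquad V_i=1/(R^{-1})_{ii}.$$

By B3, $R$ is invertible whenever the sites are distinct. The quantity $V_i$ is the variance of the error in kriging $u_i^TZ(x_i)$ from the other $n-1$ values. Since $|\phi'|\le\beta$, the true correlation matrix $R^0$ satisfies

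$$\|R^0-R\|\le4\pi\beta n^2/\omega_n. \tag{1}$$

**Result 3.** *Assume B3 with $\beta>\pi/2$, and let $J(s)=\beta$. For independent uniform sites and directions as above, and for every fixed $a>0$,*

$$\mathrm P(V_1\le n^{-a})=n^{-as+o(1)}.$$

Informally, about $n^{1-as}$ sites support an estimate of the mean with variance $n^{-a}$. Interpolation between them has squared bias of order $n^{-4(1-as)}$, and the two errors balance at $a=4/(1+4s)$. The proof of Result 1 makes this argument rigorous.

Two lemmas underlie Result 3. The first shows that an observation in a random direction acts like half a zero of each component of $Z$. It uses the matrix products of Potapov (1955) and an electrostatic bound in the manner of Onsager (1939). The second bounds the logarithmic potential of a cluster by its Poisson entropy. It uses the distributional invariance of Boole (1857) and Stein and Weiss (1959), and it is related to the sharp $L\log L$ inequalities of Pichorides (1972) and Osękowski (2012). The matching configuration comes from harmonic estimation in a slit plane, a classical technique treated by Koosis (1988).

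## 4. Example

Write $\operatorname{sinc}z=(\sin z)/z$ and take $\phi(x)=\operatorname{sinc}^2(\beta x/2)$. Then B3 holds with $C_\rho=2\pi/\beta$. In the coordinate $nx$, the design has density one and the Landau rate of the errors is $2\beta/\pi$. Table 1 displays some values from Result 1.

| $s$ | $\beta$ | Design density / Landau rate | $C_\rho$ | Minimax exponent |
|---|---|---|---|---|
| 0.90 | 19.35 | 0.081 | 0.32 | 0.870 |
| 0.75 | 7.40 | 0.212 | 0.85 | 1 |
| 0.50 | 3.47 | 0.453 | 1.81 | 4/3 |
| 0.25 | 2.19 | 0.717 | 2.87 | 2 |

**Table 1.** *Minimax exponents. The local linear exponent is $4/5$ in every row.*

The case $\beta=2\pi$ isolates the role of the design. At the equally spaced sites $i/n$, the errors are exactly independent and the minimax rate is $n^{-4/5}$. At random sites, with the same error process and $\omega_n$ as in Result 1, we have $s\approx0.709$ and an exponent of about $1.04$. The whole curve can then be estimated with risk $o(1/n)$.

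## 5. Conclusion

On a line, the constants $\rho_I$ and $C_\rho$ do not determine the attainable rate, and no positive bound on $C_\rho$ guarantees that $n^{-4/5}$ is optimal. For the family in Result 1, the exponent of the possible improvement is known exactly. It approaches the limit for any error law: a fixed proportion of the intervals of length $1/n$ contain no site, so that even noiseless data leave a risk of order at least $n^{-4}$.

The gain requires a known correlation function and the absence of a nugget. Adding independent Gaussian noise of fixed variance restores the lower bound $n^{-4/5}$. We have not determined the exact exponent for the fixed correlation functions in the Corollary, and we make no claim for $D\ge2$.

## A. Proofs

### A.1 *Preliminaries*

Matrix norms are operator norms, and $C$ denotes a constant that may change between occurrences. For a $2\times2$ matrix $M$, we have $\|\operatorname{adj}M\|=\|M\|$. If $M$ is real and invertible and $u$ is uniform on the circle, the singular value decomposition gives

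$$\mathrm E\,|M^Tu|^{-2}=|\det M|^{-1}. \tag{2}$$

Let $\mathbb H$ be the Hilbert space of $\mathbb R^2$-valued functions with reproducing kernel $\phi(x-x')I$. We use three standard properties.

- (H1) If $\|A\|_{\mathbb H}\le1$, then $A$ is entire and $|A(z)|\le e^{\beta|\operatorname{Im}z|}$.
- (H2) For fixed $\beta'<\beta$, a real entire function $A\in L^2(\mathbb R)$ of exponential type at most $\beta'$ satisfies $\|A\|_{\mathbb H}\le C\|A\|_{L^2}$. This follows from B3 and the Paley–Wiener theorem.
- (H3) The quantity $(v^TR^{-1}v)^{1/2}$ is the least norm of an $A\in\mathbb H$ with $u_j^TA(x_j)=v_j$ for all $j$. In particular, $V_i$ is the maximum of $(u_i^TA(x_i))^2$ over the unit ball, subject to $u_j^TA(x_j)=0$ for $j\ne i$.

We also use the following two theorems.

*Boole (1857).* If a real rational function $\zeta$ maps the upper half-plane into itself and $\zeta(z)\sim z/c$ at infinity, with $c>0$, then $\int f(\zeta(x))\,dx=c\int f$ for every measurable $f\ge0$.

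*Ohsawa and Takegoshi (1987), in one variable.* If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(0)>-\infty$, there is an entire function $G$ with $G(0)=1$ and

$$\int_{\mathbb C}|G|^2e^{-\varphi}(1+|z|^2)^{-2}\le Ce^{-\varphi(0)}, \tag{3}$$

where $C$ is absolute. If $\varphi(\bar z)=\varphi(z)$, averaging $G(z)$ with $\overline{G(\bar z)}$ makes it real on $\mathbb R$.

### A.2 *Two Lemmas*

Fix $K\ge1$, let $\ell$ be large, and put $L=\ell^2$ and $\tau=\exp(-\ell^{1/5})$. Consider $k\le K\ell$ distinct sites $x_j\in[-K\ell,K\ell]$ with unit vectors $u_j$. Set $y_j=x_j/L$ and $b_j(y)=(y-y_j)/(1-y_jy)$. Starting from $B_0=I$, define

$$v_j=B_{j-1}(y_j)^Tu_j,\qquad B_j=B_{j-1}(I-P_j+b_jP_j),\qquad \chi_j=\frac{|v_j|^2}{|\det B_{j-1}(y_j)|},$$

where $P_j$ is the orthogonal projection onto $v_j$. Let

$$\Omega(x)=\prod_j(x-x_j),\qquad\Omega^*(x)=\prod_j(1-xx_j/L^2),\qquad Q(x)=L^{k/2}\Omega^*(x)B_k(x/L).$$

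Then $Q$ is a real matrix polynomial of degree at most $k$, and

$$u_j^TQ(x_j)=0,\qquad\det Q=\Omega\,\Omega^*. \tag{4}$$

In particular, the rows of $\operatorname{adj}Q(x_j)$ are multiples of $u_j^T$. We call $Q$ *balanced* if, for all real $x$,

$$\|Q(x)\|^2\le\exp(\ell^{19/20})\,\max(1,4|x|/L)^{2k}\prod_j(1+|x-x_j|). \tag{5}$$

**Lemma 1.** *The following hold for sufficiently large $\ell$.*

*(a) If the sites are at least $\tau$ apart and $\prod_j\chi_j\ge\exp(-\ell^{6/5})$, then (5) holds, even with $C\ell^{7/10}$ in place of $\ell^{19/20}$.*

*(b) Let the sites form a unit-rate Poisson process on a subinterval of $[-K\ell,K\ell]$ of length at least one, with independent uniform directions. The probability that $k\le K\ell$ and no ordering gives a balanced $Q$ is at most $\exp(-\ell^{21/20})$.*

**Proof of Lemma 1:** We first show that

$$\prod_j\chi_j\le\exp(C\ell^{6/5}) \tag{6}$$

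for any $k'\le(K+1)\ell$ sites in $[-L/2,L/2]$ that are $\tau$ apart, with any directions.

Let $\kappa_j$ be the normalized reproducing kernel at $y_j$ in the Hardy space $H^2$ of the unit disc. Put $\kappa_{ij}=\langle\kappa_i,\kappa_j\rangle$ and $b_{ij}=|b_i(y_j)|$. Then $\kappa_{ij}^2=1-b_{ij}^2$, and $b_{ij}\ge\tau^2$ for $i\ne j$.

Multiplication by $B_j$ is an isometry of the vector-valued Hardy space. By induction, its range consists of the functions $A$ with $u_i^TA(y_i)=0$ for $i\le j$. The distance of $\kappa_j\otimes u_j$ from the span of its predecessors is therefore $|v_j|$. Hence, $\prod|v_j|^2$ is the Gram determinant of these vectors.

Expand their exterior product in the two coordinates of the $u_j$. The triangle inequality and Cauchy's formula $\det(\kappa_{ij})_{i,j\in I}=\prod_{i<j\in I}b_{ij}^2$ give

$$\prod_j|v_j|^2\le2^{k'}\max_I\prod_{i<j\in I}b_{ij}^2\prod_{i<j\in I^c}b_{ij}^2 .$$

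Dividing by $\prod_j|\det B_{j-1}(y_j)|=\prod_{i<j}b_{ij}$, we obtain

$$\prod_j\chi_j\le2^{k'}\max_{\epsilon_i=\pm1}\exp\Big(\sum_{i<j}\epsilon_i\epsilon_j\log b_{ij}\Big).$$

The matrix $\Gamma_{ij}=-\frac12\log\{1-(1-\tau^5)\kappa_{ij}^2\}$ is positive semidefinite, by its power series and the Schur product theorem. Its diagonal entries equal $\frac52\ell^{1/5}$, and $|\Gamma_{ij}+\log b_{ij}|\le\tau$ for $i\ne j$. The inequality $\epsilon^T\Gamma\epsilon\ge0$ now yields (6).

For (a), assume $k\ge1$. Let $I\subset[-L/2,L/2]$ be an interval of length one containing $x$, and let $M=\max_I\|Q\|$. Markov's inequality for polynomials gives $\|Q'\|\le2k^2M$ on $I$. Thus $\|Q\|\ge M/2$ on a subinterval of length $1/(4k^2)$.

Append $q=\lceil\sqrt\ell\rceil$ sites from that subinterval, keeping all sites $\tau$ apart. Choose each new direction so that $|v_j|=\|B_{j-1}(y_j)\|$. At the later sites, each new factor has smallest singular value at least $\tau^2$ and determinant at most one in absolute value. Since $|\Omega^*|\le C$ on $I$, every new site satisfies

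$$\chi_j\ge\tau^{4q}\frac{\|Q(x_j)\|^2}{|\det Q(x_j)|}\ge\frac{\tau^{4q}M^2}{C\prod_{i\le k}(1+|x-x_i|)}.$$

By (6) and the hypothesis of (a), the $q$th power of the right side is at most $\exp(C\ell^{6/5})$. This proves (a) for $|x|\le L/2$.

For every real $x$, each of the $k$ factors of $Q$ has norm at most

$$L^{1/2}(1+K/\ell)\max(1,|x|/L). \tag{7}$$

If $|x|>L/2$, then $L^{1/2}\le2|x-x_j|^{1/2}$ and $\max(1,|x|/L)\le2|x|/L$. This completes (a).

For (b), condition on $k$ and generate the sites one at a time. Call a site crowded if it is within $\tau$ of an earlier one. The probability of more than $\ell^{9/10}$ crowded sites is at most $2^k(2k\tau)^{\ell^{9/10}}$.

Place the uncrowded sites first. By (2), $1/\chi_j$ has conditional mean one given the sites and the earlier directions. The uncrowded sites therefore satisfy the hypothesis of (a), except with probability $\exp(-\ell^{6/5})$. By (7), appending the crowded sites adds only $O(\ell^{9/10}\log\ell)$ to the error exponent. ∎

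**Lemma 2.** *Let $\nu\ge0$ be a step function with compact support, and let $0<\theta<1$. Put*

$$U(z)=\int\log|z-x|\,\nu(x)\,dx,\qquad\mathcal E=\int_{\nu>1}(\nu\log\nu-\nu+1).$$

*There is a continuous function $\psi$ on $\mathbb C$, with $\psi(0)=0$ and $\psi(\bar z)=\psi(z)$, such that $2\psi-U$ is subharmonic and*

$$\psi(z)\le\frac{\mathcal E}{2\theta}+J(\theta)|\operatorname{Im}z|.$$

**Proof of Lemma 2:** Let $E$ be a finite union of bounded intervals with $|E|>0$, and let $t>0$. In the upper half-plane, define

$$\Theta(z)=\int_E\frac{dx}{x-z},\qquad g(z)=\arccos\{\tanh t\,\cosh(\Theta(z)/2)\}.$$

Because $0<\operatorname{Im}\Theta<\pi$, the argument of the arccosine has positive real part and avoids $[1,\infty)$. The principal branch is thus analytic, with $\operatorname{Re}g\ge0$. Its only unbounded boundary singularities are logarithmic, at the endpoints of $E$. On $E$, the argument is purely imaginary and $\operatorname{Re}g=\pi/2$. At infinity,

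$$g(z)=c_t+O(|z|^{-2}),\qquad c_t=\arccos(\tanh t)=\int_t^\infty\operatorname{sech}v\,dv .$$

Cauchy's theorem gives $\int_{\mathbb R}\operatorname{Im}g=0$.

We next compute $\int_{\mathbb R}|\operatorname{Im}g|$. The function $\zeta=-\coth(\Theta/2)$ satisfies Boole's conditions with $c=|E|/2$. On the real line,

$$|\operatorname{Im}g|=\begin{cases}\operatorname{arcsinh}\big(|\zeta|\tanh t/\sqrt{1-\zeta^2}\big),&|\zeta|<1,\\ \operatorname{arccosh}\big(|\zeta|\tanh t/\sqrt{\zeta^2-1}\big),&1<|\zeta|<\cosh t,\\ 0,&|\zeta|\ge\cosh t.\end{cases}$$

This expression vanishes at $t=0$. In both nonzero cases, its derivative in $t$ is

$$|\zeta|\operatorname{sech}^2t\,(1-\zeta^2\operatorname{sech}^2t)^{-1/2},$$

whose integral over $|\zeta|<\cosh t$ equals $2$. Therefore, $\int_{\mathbb R}|\operatorname{Im}g|=t|E|$.

Let $\psi_{E,t}(z)=\operatorname{Im}\int_0^zg$, extended symmetrically to the lower half-plane. Its Laplacian is the measure $2\operatorname{Re}g\,dx\ge\pi1_E\,dx$ on $\mathbb R$. The two integrals above show that $|\psi_{E,t}|\le t|E|/2$ on $\mathbb R$. The function $\psi_{E,t}-c_t|\operatorname{Im}z|$ is bounded and harmonic in each half-plane, so it obeys the same bound.

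Finally, set

$$\psi(z)=\frac\pi2|\operatorname{Im}z|+\int_1^\infty\psi_{\{\nu>\lambda\},\,(\log\lambda)/\theta}(z)\,d\lambda,$$

where empty level sets contribute zero. Then $\Delta(2\psi)\ge2\pi\nu\,dx=\Delta U$. The upper bound follows from

$$\int_1^\infty|\{\nu>\lambda\}|\log\lambda\,d\lambda=\mathcal E,\qquad\frac\pi2+\int_1^\infty c_{(\log\lambda)/\theta}\,d\lambda=J(\theta).\qquad∎$$

### A.3 *Proofs of the Results*

In the proofs of Results 3 and 1, we take $\ell=\log n$. In a window of length $O(\ell)$ inside $[0,n]$, the likelihood ratio of the sites with respect to a unit-rate Poisson process is $1+o(1)$, uniformly over configurations with $O(\ell)$ points. We may therefore use Poisson probabilities for such configurations.

**Proof of Result 3:** Translate the site of interest to zero, and let $x_1,\dots,x_k$ now denote its neighbors in a window.

*Lower bound for the probability.* Use the window $[-r,r]$, with $r$ a constant multiple of $\ell$. Define

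$$\gamma(t)=\operatorname{arccosh}(1/|t|),\qquad S=\sum_j\gamma(x_j/r).$$

Suppose that $k\le K\ell$ and $Q$ is balanced. If $\|A\|_{\mathbb H}\le1$ and $u_j^TA(x_j)=0$ for all $j$, then (4) shows that $H=(\operatorname{adj}Q)A/\Omega$ is entire and $A(0)=Q(0)H(0)$.

Slit the plane along the real rays $|x|\ge r$. The harmonic measure at zero is

$$\mu(dx)=\frac{r\,dx}{\pi|x|\sqrt{x^2-r^2}},\qquad|x|>r,$$

and $\int\log|x-x_j|\,d\mu=\log|x_j|+\gamma(x_j/r)$. By (H1), the subharmonic function $\log|H(z)|-\beta\operatorname{Re}\sqrt{r^2-z^2}$ grows at most logarithmically. Hence,

$$\log|H(0)|\le\beta r+\int(\log\|Q\|-\log|\Omega|)\,d\mu .$$

We have $k\int\log^+(4|x|/L)\,d\mu=O(1)$ and $\sup_y\int\log(1+|x-y|^{-1})\,d\mu=o(1)$. Applying (5) and (H3), the kriging variance $V$ at zero satisfies

$$\log V\le-(S-2\beta r)+\sum_j\log(1+|x_j|^{-1})+o(\ell). \tag{8}$$

Let $\mathrm P_s$ be the Poisson law with intensity $e^{s\gamma(x/r)}$ on the window. The set $\{\gamma>t\}$ has length $2\operatorname{sech}t$, so that $\int_{-1}^1(e^{s\gamma}-1)=2sJ(s)$. Since $J(s)=\beta$,

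$$d\mathrm P_s/d\mathrm P=\exp\{s(S-2\beta r)\}.$$

Under $\mathrm P_s$, the variable $S-2\beta r$ has mean $2sJ'(s)r$ and variance $O(r)$. The sum in (8) has mean $o(r)$ by dominated convergence. For large $K$, we also have $k\le K\ell$ with probability tending to one.

Given $a'>a$, choose $r$ by $2sJ'(s)r=a'\ell$. Change measure back to $\mathrm P$ and subtract the exceptional probability in Lemma 1(b). For kriging from this window alone, we obtain

$$\mathrm P(k\le K\ell,\ V\le n^{-a})\ge n^{-a's-o(1)}. \tag{9}$$

Further observations can only reduce $V$. Letting $a'$ decrease to $a$ gives the lower bound.

*Upper bound for the probability.* Fix $0<\theta'<\theta<s$, and put $c=(a+1)/\theta'$ and $p=c/2+2$. Choose $T$ so large that $J(\theta)+e(p+1)/T<\beta$. Use the window $[-T\ell,T\ell]$, adding independent Poisson sites and directions in any part that lies outside the design interval.

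Divide each half of the window into $\lceil\sqrt\ell\rceil$ cells of common length $d$. Let $\mathcal G$ be the event that $k\le K\ell$, that no cell has more than $\ell/\sqrt{\log\ell}$ sites, and that a balanced $Q$ exists. For large $K\ge T$, Chernoff's inequality and Lemma 1(b) give $\mathrm P(\mathcal G^c)\le n^{-a-1}$.

On each cell, let $\nu$ equal the count divided by $d$, and apply Lemma 2. If $x$ is $i$ cells away from $x_j$, then $\log(1+|x-x_j|)$ exceeds the average of $\log|x-\cdot|$ over the cell of $x_j$ by at most $C/(1+i)$. On $\mathcal G$, these errors sum to $o(\ell)$ uniformly in $x$. This and the reverse comparison at zero give

$$\prod_j(1+|x-x_j|)\le e^{U(x)+o(\ell)},\qquad|\Omega(0)|\ge e^{U(0)-o(\ell)}\prod_{|x_j|<d}\frac{|x_j|}d. \tag{10}$$

Put $\widetilde Q(z)=Q(z)\operatorname{sinc}^k(4z/L)$. By (5) and (10), $\|\widetilde Q\|^2\le e^{U+o(\ell)}$ on $\mathbb R$. Since $U$ is the Poisson integral of its boundary values in each half-plane,

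$$\|\widetilde Q(z)\|^2\le\exp\{U(z)+8k|\operatorname{Im}z|/L+o(\ell)\}.$$

Take $G$ from (3) with $\varphi=2\psi-U$, and let $F_0=e^{-U(0)/2}G\widetilde Q$. The mean value inequality on unit discs and Lemma 2 yield

$$\|F_0(z)\|\le(1+|z|^2)\exp\Big\{\frac{\mathcal E}{2\theta}+(J(\theta)+o(1))|\operatorname{Im}z|+o(\ell)\Big\}.$$

Multiply $F_0$ by $\operatorname{sinc}^{\lceil p\ell\rceil}(ez/(T\ell))$ and by a suitable constant $\exp\{-\mathcal E/(2\theta)-o(\ell)\}$. The resulting function $F$ has exponential type bounded away from $\beta$. By (H2), (4) and (10), it satisfies:

- $\|Fv\|_{\mathbb H}\le|v|$ for all $v\in\mathbb R^2$;
- $u_j^TF(x_j)=0$ for every neighbor in the window;
- $\|F(x)\|\le n^{-p}$ for real $x$ outside the window;
- $|\det F(0)|\ge e^{-\mathcal E/\theta-o(\ell)}\prod_{|x_j|<d}(|x_j|/d)$.

Under the Poisson law, the contribution of a cell to $\mathcal E$ exceeds $t$ with probability at most $e^{-t}$, by Chernoff's inequality. Consequently,

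$$\mathrm E\,e^{\theta'\mathcal E/\theta}\le(1-\theta'/\theta)^{-2\lceil\sqrt\ell\rceil}=n^{o(1)}.$$

Given the counts, each site in the two central cells contributes an independent factor $(d/|x_j|)^{\theta'}$ with mean $(1-\theta')^{-1}$. On $\mathcal G$ there are $o(\ell)$ such sites. It follows that $\mathrm E(|\det F(0)|^{-\theta'};\mathcal G)\le n^{o(1)}$.

Return to the original indexing and coordinates. Carry out this construction around each site $x_i$, obtaining $F_i$. Put $t_i=|F_i(x_i)^Tu_i|^2$, with $t_i=0$ if the corresponding event $\mathcal G$ fails. The function $F_i$ does not involve $u_i$. Therefore (2), together with the inequalities of Jensen and Markov, gives

$$\mathrm P(t_i\le t)\le t^{\theta'}n^{o(1)}+n^{-a-1}. \tag{11}$$

In particular, all $t_i$ are at least $n^{-c}$, except with probability $n^{-a+o(1)}$.

The function $F_i(\cdot)F_i(x_i)^Tu_i/t_i$ has norm at most $t_i^{-1/2}$. Its $i$th observed coordinate is one, and all others are at most $n^{-p}t_i^{-1/2}$ in absolute value. By (H3) and the triangle inequality,

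$$V_i^{-1/2}\le t_i^{-1/2}\Big(1+n^{-p}\sum_jV_j^{-1/2}\Big).$$

When all $t_i\ge n^{-c}$, summing over $i$ gives $\sum_jV_j^{-1/2}\le2n^{1+c/2}$, and hence $V_i\ge t_i/4$. Now (11) shows that $\mathrm P(V_1\le n^{-a})\le n^{-a\theta'+o(1)}$. Let $\theta'$ increase to $s$. ∎

**Proof of Result 1:** *Upper bound.* Fix $0<a<4/(1+4s)$, and choose $a'>a$ with $a's<1-a/4$. Keep the first $N$ observations, where $N$ is an independent Poisson variable with mean $n-n^{2/3}$. The event $N>n$ has probability smaller than any power of $n$, and (9) remains valid at this intensity.

By (9) and the Mecke formula for Poisson processes, a unit interval contains on average at least $n^{-a's-o(1)}$ sites whose windows satisfy the event in (9). It never contains more than $K\ell+1$ of them. Thus, with probability at least $n^{-a's-o(1)}$, a block of length $2r+1$ contains at most $K\ell+1$ sites that support a unit vector $v$ with $v^TRv\le n^{-a}$.

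Condition on the sites and on the lines spanned by the $u_j$. The signs of the $u_j$ remain independent and symmetric, and changing them changes the signs of the entries of $v$. By the Paley–Zygmund inequality, $|\sum v_j|\ge1/2$ with conditional probability at least $3/16$. In that case, $w=v/\sum v_j$ satisfies

$$\sum_jw_j=1,\qquad|w|\le2,\qquad w^TR^0w\le Cn^{-a},$$

where the last inequality uses (1).

Divide $[0,1]$ into equal intervals of length $h\asymp n^{-a/4}$. Disjoint blocks are independent and $a's<1-a/4$. Hence, except with probability $O(n^{-4})$, the middle third of every interval contains a block with such weights. For one such block in each interval, form

$$X^*=\sum_jw_jX_j,\qquad Y^*=\sum_jw_jY_j.$$

The distances $|X^*-X_j|$ are $O(\ell^{3/2}/n)$. By Taylor's theorem, $Y^*$ has conditional mean $m(X^*)+O(\ell^4/n^2)$, and its variance is $O(n^{-a})$.

Interpolate the pairs $(X^*,Y^*)$ linearly, extending the two end segments. On the exceptional event, use the estimate zero. The risk is $O(h^4+n^{-a}+\ell^8n^{-4})=O(n^{-a})$.

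*Lower bound.* Fix $a>4/(1+4s)$, and again use equal intervals of length $h\asymp n^{-a/4}$. Choose a nonzero smooth $\Psi\in\mathcal M$ supported in $(0,1)$, and let $m_l(x)=h^2\Psi(x/h-l)$ for $0\le l<1/h$. Every sum of a subset of these functions belongs to $\mathcal M$. Put

$$\mathbf m_l=(m_l(x_i/n))_{i\le n},\qquad I_l=\mathbf m_l^TR^{-1}\mathbf m_l .$$

By Result 3, the event $\mathcal A=\{\min_iV_i\ge n^{-2/s}\}$ has probability tending to one. Applying Result 3 on arbitrarily fine finite grids of exponents also gives $\mathrm E(V_1^{-s};\mathcal A)\le n^{o(1)}$.

The $V_i$ do not depend on the signs of the directions. The average of $I_l$ over these signs is $\sum_im_l(x_i/n)^2/V_i$. Jensen's inequality and the subadditivity of $t^s$ now give

$$h\sum_l\mathrm E(I_l^s;\mathcal A)\le h^{1+4s}n^{1+o(1)}\longrightarrow0. \tag{12}$$

On $\mathcal A$, the smallest eigenvalue of $R$ is at least $1/\operatorname{tr}R^{-1}\ge n^{-1-2/s}$. By (1) and the condition on $\omega_n$, we have $R^0\succeq R/2$ for large $n$. Replacing $x_i/n$ by $X_i$ changes $\mathbf m_l$ by $o(1)$ in the norm defined by $R^{-1}$, uniformly in $l$. Given the design, the Kullback–Leibler divergence between two means that differ by $m_l$ is therefore at most $2I_l+o(1)$.

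By (12), with probability tending to one, this divergence is at most $1/2$ for at least half of the indices $l$. Give the $m_l$ independent fair coefficients in $\{0,1\}$, as in Assouad's method (Tsybakov, 2009, Chapter 2). By Pinsker's inequality, any test of such a coefficient has error probability at least $1/4$, even if the other coefficients are known. Each of these intervals thus contributes at least a constant multiple of $\int m_l^2\asymp h^5$ to the conditional Bayes risk. Hence $\mathcal R_n\ge h^4/C\asymp n^{-a}$. ∎

**Proof of Result 2:** Here we use the actual rescaled sites $nX_i$ and the directions $u(x)=(\cos\omega x,\sin\omega x)^T$, where $\omega=\omega_n/n$. Constants $C$ depend only on $\beta$. We apply the construction of Section A.2 with $K=1$ and $\ell=k$.

Let $q(x)$ be the longest column of a real $2\times1$ or $2\times2$ matrix polynomial of degree at most $k$. Every interval $I$ satisfies

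$$\big|\{x\in I:\ u(x)^Tq(x)\ge|q(x)|/2\}\big|\ge|I|/8-Ck/\omega. \tag{13}$$

Indeed, $I$ splits into $O(k)$ intervals on each of which $q$ stays in a sector of angle $\pi/4$. The vector $u$ lies in that sector during one eighth of every period.

Let $\eta=2^{-p}$, with the integer $p$ to be chosen. Take $\omega_0$ so large that the last term in (13) is at most $\eta k/50$. Call $(x_1,\dots,x_k)\in[\eta k,k]^k$ *admissible* if the sites are at least $\eta/100$ apart and every $\chi_j\ge1/8$.

Apply (13) to the polynomial numerator of $B_{j-1}$. Whatever the earlier sites are, the admissible choices of $x_j$ fill at least $1/12$ of each of the $p$ dyadic intervals in $[\eta k,k]$. Therefore,

$$\int_{\mathrm{admissible}}\prod_j\frac{dx_j}{x_j}\ge(p/24)^k. \tag{14}$$

For large $k$, Lemma 1(a) applies to every admissible sequence. It gives $\|Q(x)\|^2\le C^k\prod x_j$ for $0\le x\le\eta k/2$. It also gives $\|Q\|\le(Ck)^{k/2}$ on $[-k,k]$, and hence on $|z|\le2k$ by Bernstein's growth inequality for polynomials. On the circle $|z|=2k$, we have $|\det Q|\ge k^k/2$.

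By (4), the residue of $Q^{-1}$ at $x_j$ has the form $d_ju_j^T$, with $Q(x_j)d_j=0$. Thus $c_j(x)=Q(x)d_j/(x-x_j)$ is a vector polynomial. The process $Z$ has an entire version with $\mathrm E|Z(z)|^2\le2e^{2\beta|\operatorname{Im}z|}$. For $0\le x\le\eta k/2$, the residue theorem gives

$$Z(x)-\sum_jc_j(x)\,u_j^TZ(x_j)=\frac1{2\pi i}\oint_{|z|=2k}\frac{Q(x)Q(z)^{-1}Z(z)}{z-x}\,dz .$$

The second moment of the right side is at most

$$v=C_1^k\prod_j(x_j/k),$$

where $C_1\ge1$ depends only on $\beta$. Separation implies $|\Omega'(x_j)|\ge(\eta/200)^{k-1}(k-1)!$. Hence $1+\sum_j|c_j(x)|\le C_\eta^k$, with $C_\eta$ depending on $\eta$ as well.

Apply (13) to $-\sum c_j$. The points $x_0\in[0,\eta k/2]$ with $u(x_0)^T\sum_jc_j(x_0)\le0$ form a set of measure at least one. For such a point, the weights $1$ and $-u(x_0)^Tc_j(x_0)$, $j\le k$, have sum at least one. After normalization they have sum one and absolute sum at most $C_\eta^k$, and the weighted error has variance at most $v$.

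Take a Poisson subsample of intensity $1/2$. Call the block $[0,k]$ *usable* if its sites consist of an admissible sequence and such a point $x_0$. Each configuration arises from at most $k!$ sequences. By (14),

$$\mathrm E(v^{-1};\text{usable})\ge e^{-k/2}\,2^{-k-1}\,\frac{k^k}{k!}\Big(\frac p{24C_1}\Big)^k\ge e^{2k},$$

once $p$ is fixed sufficiently large. The range of $v$ meets only $O(k)$ dyadic intervals. There is consequently a deterministic $v_0\ge\eta^k$ with $\mathrm P(\text{usable},\,v\le v_0)\ge e^kv_0$. By stationarity, every block of length $k$ supports weights with these properties with at least this probability.

Put $\Delta=e^{-k/2}/v_0$, so that $e^{k/2}\le\Delta\le\eta^{-k}$. Take $k=\lfloor c\log n\rfloor$, with $0<c<1/2$ so small that $C_\eta^k$ and $\eta^{-k}$ are at most $n^{1/10}$. Cut $[0,n]$ into intervals of length $\Delta$, discarding the remainder. Except with probability $O(1/n)$, each interval contains a block with such weights. Retain one weighted average from every second interval.

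These averages estimate $m$ on an equally spaced grid of order $n/\Delta$ points. Their biases are $O(n^{-4/5})$ and their variances are at most $v_0$. Their covariances are bounded in absolute value by $n^{1/5}\sup_{|x|\ge\Delta}|\phi(x)|=O(1/n)$. A local linear fit on this grid, with zero as the estimate on the exceptional event, has risk

$$O\Big(h^4+\frac{v_0\Delta}{nh}+\frac1n\Big).$$

Since $v_0\Delta=O(n^{-c/2})$, the bandwidth $h=n^{-(1+c/2)/5}$ proves the result with $\epsilon=2c/5$. ∎
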